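\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,esint}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathbb{T}}
\def\Risk{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}
\def\id{\operatorname{id}}
\def\Lip{\operatorname{Lip}}

\begin{document}

\title[Global optimization with constant weights]{Global optimization of ResNets with\\ constant weights and of their deep limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
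\noindent In this paper we prove that sharing one block among all layers of a ResNet does not obstruct its optimization. We consider autonomous Neural ODEs, and ResNets of any depth which repeat one invertible block, in dimension at least two. For every compactly supported data distribution, each critical point of the risk, as a function of the residual vector field, is Bayes optimal or a strict saddle, and there are no spurious valleys. For finite data sets we prove that the gradient flow, with an explicit penalization that does not involve the labels, trains all sufficiently wide and deep networks with constant weights from a random initialization to any prescribed accuracy. The state dimension is fixed, and neither a small initial risk nor convergence of the flow is assumed. Our proofs rest on the fact that weight sharing is preserved under conjugation by diffeomorphisms.

\medskip
\noindent 2020 \emph{Mathematics Subject Classification.} Primary: 68T07. Secondary: 37C10, 49K15, 90C26.
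\end{abstract}

\maketitle

\section{Introduction}

\subsection*{ResNets with constant weights}
If all $N$ layers of a ResNet \cite{He} use the same weights, then the network is the iteration
\begin{equation}\label{resnet}
x^{j+1}=x^j+\frac1N f(x^j),\quad j=0,\dots,N-1,
\end{equation}
of a single residual block $f:\R^d\to\R^d$. The standard block, of width $m$, is
\begin{equation}\label{block}
f_\theta(x)=K^{(1)}\sigma(K^{(2)}x+b^{(2)})+b^{(1)}=\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j)+b^{(1)} .
\end{equation}
As $N\to\infty$ one obtains the autonomous Neural ODE \cite{CRBD}
\begin{equation}\label{node}
\dot x(t)=f(x(t)),\quad t\in[0,1],
\end{equation}
which we regard as the case $N=\infty$. In both cases $\varphi^f$ denotes the map from input to output.

\subsection*{Risk minimization}
Training means minimizing a risk $\Risk(f)=\E[L(\varphi^f(x),y)]$, usually with a penalization $H$ added. Avelin and Nystr\"om \cite{AN} model stochastic gradient descent by
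\begin{equation}\label{sgd}
d\theta_t=-\nabla(\Risk+H)(\theta_t)\,dt+\eps\Sigma\,dW_t ,
\end{equation}
and prove that, on bounded time intervals, the process for \eqref{resnet} converges to the process for \eqref{node}. This leaves open whether either process finds a good network. It is noted in \cite{AN} that the law of $\theta_t$ converges to a Gibbs measure. That argument, however, applies to every bounded perturbation of a uniformly convex potential, and its rate is exponentially small in $\eps^{-2}$. The effect of depth on the loss landscape is raised in \cite{AN} on the basis of experiments.

\subsection*{The difficulty caused by weight sharing}
When the layers have separate weights one can correct the output by changing only the last layers. For sufficiently expressive blocks this shows that every critical point is optimal \cite{BEL,Lu,BPV1}. With constant weights a change of $f$ acts in every layer and on every trajectory, and the effects can cancel. They sometimes do: in Section~\ref{sec:examples} we give non-optimal critical points which no increase in width removes. The available maps $\varphi^f$ also form a thin set of diffeomorphisms \cite{Palis}. Indeed, Lu et al.\ \cite{Lu} name the more complicated landscape as a reason for replacing the model of \cite{AN} by one with depth dependent weights.

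\subsection*{Novelty and significance}
Much is known about deep limits of the training dynamics, see \cite{MWSB,C,CCM}. The convergence theorems that we are aware of are of three kinds. In \cite{Lu,DCLW} the limit of the training is shown to be optimal provided that it exists. In \cite{BPV1,BPV2,MWSB} convergence is proved when the initial risk or the labels are small, a condition which can be enforced by rescaling or by lifting the data to a high dimension \cite{BPV1}. In all these papers the layers are trained separately. For constant weights, the closest result is that of Gao, Sun, Liu and Gao \cite{GSLG}. They work in the neural tangent kernel regime, where the state dimension is large and the network stays close to its linearization.

We prove three results, for every $d\ge2$. Theorem~\ref{thm:saddle} states that all non-optimal critical points are strict saddles, and Theorem~\ref{thm:valley} that there are no spurious valleys. Both hold for population risks as well as for empirical risks. Theorem~\ref{thm:training} is a global convergence theorem for the finite network \eqref{resnet}--\eqref{block} and for its deep limit. To our knowledge it is the first one for these models in a fixed state dimension, without rescaling, and without any assumption of smallness or of convergence. Its price is a non-standard penalization, and the required width and depth are not quantified.

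Our replacement for the last layer is a symmetry. If $\psi$ is a diffeomorphism, then $\psi\circ\varphi^f\circ\psi^{-1}$ is again a network with constant weights. We also use several known ideas. The oscillating test fields of Lemma~\ref{lem:osc} are modelled on Goh's condition in singular optimal control \cite{Goh,AS}. Compressing cubes to points is a device from approximation theory for time dependent flows \cite{LLS,RZ}; for interpolation by autonomous flows see \cite{AHZ}. Lemma~\ref{lem:earnshaw} is a form of Earnshaw's theorem, which was applied to shallow networks in \cite{PRSZ}. Designing an objective so that its landscape is benign appears in \cite{GLM}, the kinetic penalty in \cite{FJNO}, and the avoidance of saddles from a random start in \cite{LSJR}. For spurious valleys in shallow networks see \cite{VBB}.

\subsection*{Overview of the paper}
Section~\ref{sec:main} contains the definitions and the main results. In Section~\ref{sec:var} we compute the variations of the risk along conjugations. In Section~\ref{sec:crit} we show that a critical point which is not a strict saddle can only make errors on a very degenerate family of periodic orbits. Section~\ref{sec:pen} is devoted to the penalized risk. The theorems are proved in Section~\ref{sec:proofs}, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:concl} some remarks.

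\section{Statement of main results}\label{sec:main}

Throughout the paper $d\ge2$ and $N\in\{1,2,\dots,\infty\}$. We write $C_c^\infty$ for the smooth, compactly supported vector fields on $\R^d$.

\begin{definition}
A smooth and globally Lipschitz field $f$ is \emph{admissible} if either $N=\infty$, or $N<\infty$ and $\id+f/N$ is a diffeomorphism of $\R^d$.
\end{definition}

In particular $f$ is admissible as soon as $N>\Lip f$. Let $\mu$ be a compactly supported probability measure on $\R^d\times\R^l$, and let $\rho$ be the law of $x$ when $(x,y)\sim\mu$. Let $L:\R^d\times\R^l\to[0,\infty)$ be of class $C^2$ and convex in its first argument. This includes the quadratic and cross-entropy losses composed with a fixed linear readout. We set
\[
\cL(\Psi)=\E_{(x,y)\sim\mu}[L(\Psi(x),y)],\qquad \Risk(f)=\cL(\varphi^f),\qquad \Risk_*=\inf_\Psi\cL(\Psi).
\]
The infimum is over all Borel maps $\Psi:\R^d\to\R^d$, so $\Risk_*$ is the Bayes risk. By truncation and Lusin's theorem, continuous maps give the same infimum.

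\begin{theorem}\label{thm:saddle}
Let $f$ be admissible and assume that $\Risk(f)>\Risk_*$. Then there exists $h\in C_c^\infty$ such that
\[
\frac{d}{d\eps}\Big|_{\eps=0}\Risk(f+\eps h)\ne0\qquad\text{or}\qquad\frac{d^2}{d\eps^2}\Big|_{\eps=0}\Risk(f+\eps h)<0 .
\]
In particular, every admissible local minimum is Bayes optimal.
\end{theorem}

\begin{remark}
The second alternative cannot be dropped when $N\ge2$. For $3\le N<\infty$ the sufficient condition $N>\Lip f$ is sharp, since both alternatives can fail when $N=\Lip f$. See Section~\ref{sec:examples}.
\end{remark}

The Bayes risk is often not attained, as in the annulus problems of \cite{DDW,AN}. One therefore also has to exclude valleys which lead to infinity at a non-optimal level.

\begin{theorem}\label{thm:valley}
Let $f$ be admissible, assume that $\Risk(f)>\Risk_*$, and let $\delta>0$. Then there exists a path $(f_\tau)_{\tau\in[0,1]}$ of admissible fields with $f_0=f$, such that
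\[
\Risk(f_\tau)<\Risk(f)\ \text{ for all }\tau\in(0,1],\qquad \Risk(f_1)<\Risk_*+\delta .
\]
The fields $f_\tau-f$ are supported in a fixed ball and depend continuously on $\tau$ in $C^\infty$.
\end{theorem}

We next turn to the training of the network \eqref{block}. We assume that $\sigma$ is smooth and not affine, and that each of its derivatives of order at least one is bounded. Examples are tanh, sigmoid, softplus, GELU and Swish. Let $x_1,\dots,x_n\in\R^d$ be distinct inputs with labels $y_1,\dots,y_n\in\R^l$, where $1\le l\le d$. Let $\Pi$ be the projection onto the first $l$ coordinates, and put
\[
z(f)=(\varphi^f(x_i))_{i=1}^n,\qquad \Risk(\theta)=\frac1n\sum_{i=1}^n|\Pi z_i(f_\theta)-y_i|^2 .
\]

The penalization has three parts. The first is a repulsion which keeps the outputs away from each other and from the inputs,
\[
\cW(z)=\sum_{i<j}\omega(z_i-z_j)+\sum_{i,j}\omega(z_i-x_j),\qquad\omega(v)=\log(1+|v|^{-2}).
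\]
The second measures the size of the block. Fix an integer $s>d/2+3$, let $\zeta(x)=\exp(-\sqrt{1+|x|^2})$, and let $\cH$ be the Hilbert space of vector fields with
\[
\|f\|_{\cH}^2=\|\zeta f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha(\zeta f)\|_{L^2}^2<\infty .
\]
Let $x_i(t)$, $t\in[0,1]$, be the trajectory of $x_i$. For finite $N$ it equals the $j$th iterate on $[j/N,(j+1)/N)$. We set
\[
\cK(f)=\sum_{i=1}^n\int_0^1|f(x_i(t))|^2\,dt,\qquad\cS(f)=\|f\|_{\cH}^2+\cK(f).
\]
The third part is a weak weight decay towards a point $\bar\theta$. Altogether,
\begin{equation}\label{penalty}
\begin{aligned}
H(\theta)&=\gamma_1\cW(z(f_\theta))+\gamma_2\log\bigl(1+\cS(f_\theta)\bigr)+m^{-1/2}|\theta-\bar\theta|^2,\\
V(\theta)&=\Risk(\theta)+H(\theta).
\end{aligned}
\end{equation}
All terms are non-negative. The function $V$ is smooth on the open set where it is finite, and its sublevel sets are compact.

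The entries of the initial point $\theta_0$ are independent centered Gaussians, with variance $m^{-2}$ in $K^{(1)}$ and variance $1$ elsewhere. We take $\bar\theta=\theta_0+\xi$, where $\xi$ is independent of $\theta_0$ and uniform in the unit ball.

\begin{theorem}\label{thm:training}
Let $Y>0$ and $\delta\in(0,1)$. There exist $\gamma_1,\gamma_2\in(0,\delta]$ and $m_0$, depending only on $d,l,s,\sigma,Y,\delta$ and the inputs, such that the following holds whenever
\[
m\ge m_0,\qquad m_0\le N\le\infty,\qquad\max_i|y_i|\le Y .
\]
With probability at least $1-\delta$, the gradient flow $\dot\theta_t=-\nabla V(\theta_t)$ started at $\theta_0$ exists for all $t\ge0$ and converges, exponentially fast, to a point $\theta_\infty$ with
\[
\Risk(\theta_\infty)<\delta .
\]
Furthermore, for any constant matrix $\Sigma$, the solution $\theta^\eps_t$ of \eqref{sgd} started at $\theta_0$ satisfies
\begin{equation}\label{noisy}
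\liminf_{T\to\infty}\,\liminf_{\eps\to0}\,\P\bigl(\theta^\eps_T\text{ exists and }\Risk(\theta_T^\eps)<\delta\bigr)\ge1-\delta .
\end{equation}
\end{theorem}

\begin{remark}
All weights are trained, and one penalization serves for all labelings bounded by $Y$. Since $Y$ is arbitrary, the states may have to travel arbitrarily far, and for $l=d$ they may have to be permuted in an arbitrary way. No augmentation of the state space is needed, even in the plane.
\end{remark}

\section{Variations and conjugation}\label{sec:var}

Fix an admissible $f$. If $N=\infty$, let $\T=\R$ and let $\varphi_t$ be the flow of $f$. Otherwise let $\T=N^{-1}\mathbb Z$ and $\varphi_{j/N}=(\id+f/N)^j$. In both cases $(\varphi_t)_{t\in\T}$ is a group of diffeomorphisms, and $\varphi:=\varphi_1=\varphi^f$. We write $\fint\cdot\,dt$ for the uniform average over $(0,1]\cap\T$, and
\[
\varphi_t^*u=(D\varphi_t)^{-1}\,u\circ\varphi_t,\qquad\varphi_*u=(D\varphi\,u)\circ\varphi^{-1}.
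\]

Every $h\in C_c^\infty$ has the form $h=k\circ\varphi_{1/N}$ with $k\in C_c^\infty$, where $1/\infty=0$. Let $\varphi[k]$ be the output map of $f+k\circ\varphi_{1/N}$. By the chain rule,
\begin{equation}\label{A}
Ak:=\frac d{d\eps}\Big|_{\eps=0}\varphi[\eps k]=D\varphi\fint\varphi_t^*k\,dt .
\end{equation}
Let $A_2(k,k')$ be the mixed second derivative of $\varphi[\eps k+\eps'k']$ at $\eps=\eps'=0$. Define
\[
r(x)=\E[\nabla_zL(\varphi(x),y)\mid x],\qquad p=(D\varphi)^Tr,\qquad\nu_t(u)=\int p\cdot\varphi_t^*u\,d\rho .
\]
The first variation of the risk in the direction $k$ is $\fint\nu_t(k)\,dt$. Hence $f$ is critical if and only if
\begin{equation}\label{critical}
\fint\nu_t\,dt=0 .
\end{equation}
With $L''=\nabla_z^2L(\varphi(x),y)$, the second variation is the symmetric bilinear form
\begin{equation}\label{Q}
Q(k,k')=\E[L''(Ak,Ak')]+\int r\cdot A_2(k,k')\,d\rho .
\end{equation}

Let $\psi$ be a smooth diffeomorphism which is the identity outside a compact set. Define
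\[
f^\psi=\begin{cases}(D\psi\,f)\circ\psi^{-1},&N=\infty,\\ N\bigl(\psi\circ(\id+f/N)\circ\psi^{-1}-\id\bigr),&N<\infty.\end{cases}
\]
Then $f^\psi$ is admissible, $f^\psi-f\in C_c^\infty$, and
\begin{equation}\label{conj}
\varphi^{f^\psi}=\psi\circ\varphi^f\circ\psi^{-1}.
\end{equation}
For $u\in C_c^\infty$ and small $\eps$ let $\psi_\eps=\id+\eps u$. We define $k_u\in C_c^\infty$ by $k_u\circ\varphi_{1/N}=\partial_\eps f^{\psi_\eps}|_{\eps=0}$.

\begin{lemma}\label{lem:var}
Assume \eqref{critical}, let $u,k\in C_c^\infty$, and put $w=u\circ\varphi-D\varphi\,u$. Then $Ak_u=w$, $\nu_1=\nu_0$, and
\begin{align}
Q(k_u,k_u)&=\E[L''(w,w)]+\int r\cdot D^2\varphi(u,u)\,d\rho+2\nu_0\bigl(Du\,(u-\varphi_*u)\bigr),\label{Quu}\\
Q(k_u,k)&=\E[L''(w,Ak)]+\int r\cdot\bigl((Du\circ\varphi)Ak-D(Ak)\,u\bigr)\,d\rho.\label{Quk}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi_\eps=\psi_\eps\circ\varphi\circ\psi_\eps^{-1}$. Differentiating $\Psi_\eps(x+\eps u(x))=\varphi(x)+\eps u(\varphi(x))$ twice at $\eps=0$ we get $\Psi_0'=w$ and
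\[
\Psi_0''=-2Dw\,u-D^2\varphi(u,u)=D^2\varphi(u,u)+2D\varphi\,Du\,u-2(Du\circ\varphi)D\varphi\,u .
\]
Thus $Ak_u=w$. Note that $\nu_0(v)=\int r\cdot D\varphi\,v\,d\rho$ and $\nu_1(v)=\int r\cdot v\circ\varphi\,d\rho$. The first variation in the direction $k_u$ is therefore $\nu_1(u)-\nu_0(u)$, and so $\nu_1=\nu_0$.

At a critical point, the second derivatives of $\Risk$ along a smooth family of fields are given by $Q$, evaluated at the first derivatives of the family. For the family $f^{\psi_\eps}$ this gives \eqref{Quu}, because
\[
\int r\cdot(Du\circ\varphi)D\varphi\,u\,d\rho=\nu_1(Du\,\varphi_*u)=\nu_0(Du\,\varphi_*u).
\]
For \eqref{Quk} we use the family with output maps $\psi_\eps\circ\varphi[\eps'k]\circ\psi_\eps^{-1}$. The $\eps$-derivative of these maps at $\eps=0$ is $u\circ\varphi[\eps'k]-D\varphi[\eps'k]\,u$, and the $\eps'$-derivative of this at $\eps'=0$ is $(Du\circ\varphi)Ak-D(Ak)\,u$.
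\end{proof}

Only the last term in \eqref{Quu} contains a derivative of $u$. The next lemma exploits this. From now on, \emph{almost every} $x$ refers to the measure $|p|\rho$.

\begin{lemma}\label{lem:osc}
Let $U\subset\R^d$ be open and let $M$ be a continuous matrix field. Assume that $\nu_0(Du\,Mu)\ge-C\|u\|_\infty^2$ for all $u\in C_c^\infty$ supported in $U$. Then $M(x)$ vanishes on the hyperplane $p(x)^\perp$ for almost every $x\in U$.
\end{lemma}

\begin{proof}
Fix $a,b,e\in\R^d$ and a smooth function $\chi$ with compact support in $U$. Let $u=\chi(a\cos\beta+b\sin\beta)$, where $\beta=\lambda e\cdot x+\beta_0$. Then, uniformly in $\lambda$,
\[
Du\,Mu=\lambda\chi^2\,(e\cdot Ma\cos\beta+e\cdot Mb\sin\beta)(b\cos\beta-a\sin\beta)+O(1).
\]
We add the inequalities for $\beta_0=0$ and $\beta_0=\pi/2$, and let $\lambda\to\pm\infty$. This gives
\[
\int\chi^2\bigl((e\cdot Ma)(p\cdot b)-(e\cdot Mb)(p\cdot a)\bigr)\,d\rho=0 .
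\]
As $\chi$ is arbitrary, the bracket vanishes almost everywhere in $U$. By trilinearity the null set can be chosen independently of $a,b,e$. Now take $b=p(x)$ and $a\perp p(x)$.
\end{proof}

\section{Critical points and periodic orbits}\label{sec:crit}

In this section we assume that \eqref{critical} holds and that $Q(k,k)\ge0$ for all $k\in C_c^\infty$. Let $Z$ be the support of $|p|\rho$, and let $M=I-D\varphi$. By \eqref{Quu},
\begin{equation}\label{lower}
\nu_0\bigl(Du\,(u-\varphi_*u)\bigr)\ge-C\|u\|_\infty^2\quad\text{for all }u\in C_c^\infty .
\end{equation}

\begin{lemma}\label{lem:periodic}
We have $\varphi=\id$ on $Z$. For almost every $x$ we have $r(x)=p(x)$, and $M(x)=c\,p(x)^T$ for some vector $c=c(x)$.
\end{lemma}

\begin{proof}
Assume that $x_0\in Z$ and $\varphi(x_0)\ne x_0$. Choose a neighborhood $U$ of $x_0$ which is disjoint from $\varphi(U)$. If $u$ is supported in $U$, then $Du\,\varphi_*u=0$. By \eqref{lower} and Lemma~\ref{lem:osc}, the identity matrix vanishes on a hyperplane. This is impossible since $d\ge2$.

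Hence $\varphi=\id$ on $Z$. Now $\nu_1=\nu_0$ reads $r\rho=p\rho$. Moreover $u-\varphi_*u=Mu$ on $Z$, so the last claim follows from \eqref{lower} and Lemma~\ref{lem:osc} with $U=\R^d$.
\end{proof}

It follows that $\Gamma=\bigcup_{t\in[0,1]\cap\T}\varphi_t(Z)$ is compact and invariant under every $\varphi_t$, and that $\varphi=\id$ on $\Gamma$. Let $Q_\Gamma$ be the form obtained from \eqref{Q} by restricting the expectation to $x\in\Gamma$. Then \eqref{Quu} and \eqref{Quk} hold for $Q_\Gamma$, with the same restriction. We write $p_t=D\varphi_t(x)^{-T}p(x)$.

\begin{lemma}\label{lem:local}
The form $Q_\Gamma$ is non-negative. Furthermore, for almost every $x$,
\begin{equation}\label{jet}
\fint p_t^T\,Dk(\varphi_t(x))\,D\varphi_t(x)\,dt=0\quad\text{for all $k\in C_c^\infty$ with $k|_\Gamma=0$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le\chi_j\le1$ be smooth cutoffs, equal to $1$ near $\Gamma$, which converge pointwise to the indicator of $\Gamma$. Replacing $k$ by $\chi_jk$ changes neither $Ak$ nor $A_2(k,k)$ on $\Gamma$. An orbit which starts outside $\Gamma$ never meets $\Gamma$, so $A(\chi_jk)\to0$ boundedly outside $\Gamma$. As $r\rho$ is concentrated on $\Gamma$, we get $Q_\Gamma(k,k)=\lim_jQ(\chi_jk,\chi_jk)\ge0$. By the Cauchy--Schwarz inequality,
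\begin{equation}\label{null}
Q_\Gamma(k,k)=0\quad\Longrightarrow\quad Q_\Gamma(k,k')=0\ \text{ for all }k'\in C_c^\infty.
\end{equation}

Let $k|_\Gamma=0$. The perturbation does not change the orbits in $\Gamma$, so $Ak=A_2(k,k)=0$ on $\Gamma$ and $Q_\Gamma(k,k)=0$. By \eqref{null} and \eqref{Quk}, $\int r\cdot D(Ak)\,u\,d\rho=0$ for all $u$. Thus $r^TD(Ak)=0$ almost everywhere. Differentiating \eqref{A} at a point of $\Gamma$ we see that this is the identity in \eqref{jet}. Finally, the identity is continuous in $k$ for the separable seminorm $\sup_\Gamma|Dk|$, so one null set serves for all $k$.
\end{proof}

\begin{lemma}\label{lem:identity}
We have $D\varphi=I$ on $\Gamma$.
\end{lemma}

\begin{proof}
Differentiating $\varphi\circ\varphi_t=\varphi_t\circ\varphi$ at $x\in\Gamma$ we get
\begin{equation}\label{Mconj}
M(\varphi_t(x))=D\varphi_t(x)M(x)D\varphi_t(x)^{-1}.
\end{equation}
For almost every $x$ this equals $c_tp_t^T$, where $c_t=D\varphi_t(x)c$. Choose $k\in C_c^\infty$ equal to $M^T(\id-\varphi)$ near $\Gamma$. Then $k=0$ and $Dk=M^TM$ on $\Gamma$, and \eqref{jet} becomes
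\[
\Bigl(\fint|p_t|^2|c_t|^2\,dt\Bigr)p(x)^T=0 .
\]
Hence $c=0$. So $M=0$ almost everywhere. By continuity $M=0$ on $Z$, and by \eqref{Mconj} on $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:bracket}
Let $u,k\in C_c^\infty$ and $v=Ak$. Then $\nu_0(Du\,v-Dv\,u)=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:identity} we have $w=0$ and $\varphi_*u=u$ on $\Gamma$. Hence \eqref{Quu} gives
\[
q(u):=Q_\Gamma(k_u,k_u)=\nu_0(D^2\varphi(u,u)).
\]
Differentiate $\varphi\circ\varphi_t=\varphi_t\circ\varphi$ twice at a point of $\Gamma$. Since $D\varphi=I$ on $\Gamma$, the terms containing $D^2\varphi_t$ cancel, and
\[
D^2\varphi(\varphi_t^*u,\varphi_t^*u)=\varphi_t^*\bigl(D^2\varphi(u,u)\bigr)\quad\text{on }\Gamma .
\]
Therefore $q(\varphi_t^*u)=\nu_t(D^2\varphi(u,u))$. This is a continuous and non-negative function of $t\in\T$, and its average is zero by \eqref{critical}. It thus vanishes at $t=1$. Since $\nu_1=\nu_0$, we obtain $q(u)=0$. The lemma now follows from \eqref{null} and \eqref{Quk}.
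\end{proof}

\section{Estimates for the penalized risk}\label{sec:pen}

We now use the setting of Theorem~\ref{thm:training}. Since $s>d/2+3$, bounded subsets of $\cH$ are precompact in $C^3_{\rm loc}$. Let $\cO\subset\cH$ be the open set of fields for which the solutions of \eqref{node} starting at $x_1,\dots,x_n$ exist on $[0,1]$. For $N=\infty$ the maps $z$ and $\cK$ are of class $C^2$ on $\cO$. We begin with two standard approximation facts.

\begin{lemma}\label{lem:dense}
The fields $a\,\sigma(w\cdot x+b)$, with $a,w\in\R^d$ and $b\in\R$, depend smoothly on $(a,w,b)$ in $\cH$, and their linear span is dense in $\cH$.
\end{lemma}

\begin{proof}
The smoothness follows from the bounds on the derivatives of $\sigma$ and the exponential decay of $\zeta$ and its derivatives. For the density we may consider scalar functions. Differentiating in $w$ at $w=0$ we see that the closed span contains $x^\alpha\sigma^{(|\alpha|)}(b)$. As $\sigma$ is not a polynomial, it contains all polynomials. Let $\Lambda\in H^{-s}$ annihilate $\zeta x^\alpha$ for all $\alpha$. The function $\eta\mapsto\Lambda(\zeta e^{i\eta\cdot x})$ is holomorphic for $|\operatorname{Im}\eta|<1$, and all its derivatives vanish at $0$. Hence the Fourier transform of $\zeta\Lambda$ vanishes, and $\Lambda=0$.
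\end{proof}

\begin{lemma}\label{lem:euler}
Let $f_q,h_q,f,h\in\cH$ with $f_q\to f$ and $h_q\to h$ in $C^3_{\rm loc}$, and let $N_q\to\infty$, where $N_q=\infty$ is allowed. Assume that the $n$ trajectories of $f_q$ at depth $N_q$ stay in a fixed ball. Then $f\in\cO$. Moreover, the values and the first two derivatives at $\eps=0$ of $(z,\cK)(f_q+\eps h_q)$ at depth $N_q$ converge to those of $(z,\cK)(f+\eps h)$ at depth $\infty$.
\end{lemma}

\begin{proof}
Cut off all fields outside a larger ball. This does not change the quantities belonging to $f_q$. A trajectory of $f+\eps h$ and its first two $\eps$-derivatives at $\eps=0$ solve the triangular system
\begin{gather*}
\dot x=f(x),\qquad\dot x'=Df(x)x'+h(x),\\
\dot x''=Df(x)x''+D^2f(x)(x',x')+2Dh(x)x' ,
\end{gather*}
and at finite depth they solve its Euler scheme. The solutions for $(f_q,h_q)$ are uniformly bounded. On bounded sets the right-hand sides are uniformly Lipschitz and converge uniformly. By Gr\"onwall's lemma the solutions converge uniformly on $[0,1]$. The limiting trajectories stay in the closure of the original ball, so they are trajectories of $f$ itself. Finally, $\cK$ and its derivatives are time integrals of continuous functions of $(x,x',x'')$, and these functions converge locally uniformly.
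\end{proof}

We say that $z\in(\R^d)^n$ is \emph{$\varrho$-separated} if $|z_i-z_j|\ge\varrho$ for $i\ne j$ and $|z_i-x_j|\ge\varrho$ for all $i,j$. The next lemma is the main estimate. It transfers stationarity from the vector field to the outputs, with no Gr\"onwall factor.

\begin{lemma}\label{lem:transfer}
Let $N=\infty$, $f\in\cO$ and $c>0$, and assume that $z(f)$ is $\varrho$-separated. Let $\Phi$ be of class $C^2$ near $z(f)$, and put $J=\Phi\circ z+c\,\cS$. If $DJ(f)=0$ and $D^2J(f)\ge0$, then
\[
|\nabla\Phi(z(f))|\le C_1c\,\cS(f),\qquad\nabla^2\Phi(z(f))\ge-C_1c\,\cS(f)\,I,
\]
where $C_1$ depends only on $d,s,n$ and $\varrho$.
\end{lemma}

\begin{proof}
Conjugation loses derivatives, so we first prove that $g=\zeta f$ lies in $H^{s+2}$. The first variations of $z$ and $\cK$ in a direction $h$ are bounded by a constant times the supremum of $|h|$ over the trajectories. Hence $DJ(f)=0$ implies that
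\[
|\langle g,e\rangle_{H^s}|\le C\|e\|_\infty\le C'\|\hat e\|_{L^1}\quad\text{for all }e\in H^s,
\]
with constants which may depend on $f$, $\Phi$ and $c$. Thus $|\hat g(\eta)|\le C''(1+|\eta|)^{-2s}$, and $g\in H^{s+2}$ because $s>d/2+2$. This is only used qualitatively.

Write $z=z(f)$ and let $v\in(\R^d)^n$, $|v|=1$. Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$, and let
\[
u(x)=\sum_{i=1}^nv_i\,\chi\Bigl(\frac{x-z_i}{\varrho}\Bigr),\qquad\psi_\eps=\id+\eps u,\qquad f_\eps=(D\psi_\eps f)\circ\psi_\eps^{-1}.
\]
Then $u(x_j)=0$ and $u(z_i)=v_i$. The trajectories of $f_\eps$ are $\psi_\eps(x_i(t))$, and so
\begin{equation}\label{along}
z(f_\eps)=z+\eps v,\qquad\cK(f_\eps)=\sum_i\int_0^1\bigl|(I+\eps Du)f\bigr|^2(x_i(t))\,dt .
\end{equation}
Furthermore, $\zeta f_\eps=(G_\eps g)\circ\psi_\eps^{-1}$, where $G_\eps=(\zeta\circ\psi_\eps)\zeta^{-1}D\psi_\eps$. As $g\in H^{s+2}$, the curve $\eps\mapsto f_\eps$ is of class $C^2$ in $\cH$. The change of variables $x\mapsto\psi_\eps(x)$ gives
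\[
\|f_\eps\|_{\cH}^2=\sum_{|\alpha|\le s}\int\Bigl|\bigl((D\psi_\eps)^{-T}\nabla\bigr)^\alpha(G_\eps g)\Bigr|^2\det D\psi_\eps\,dx .
\]
The integrand is a quadratic form in the derivatives of $g$ of order at most $s$, and $\eps$ enters only through its coefficients. All derivatives of $\log\zeta$ of positive order are bounded. Hence the first two $\eps$-derivatives of the coefficients at $\eps=0$ are bounded in terms of $d$, $s$ and $\|u\|_{C^{s+1}}$. Together with \eqref{along} this yields
\[
\Bigl|\frac{d}{d\eps}\cS(f_\eps)\Bigr|+\Bigl|\frac{d^2}{d\eps^2}\cS(f_\eps)\Bigr|\le C_1\cS(f)\quad\text{at }\eps=0 .
\]
By assumption, $J(f_\eps)=\Phi(z+\eps v)+c\,\cS(f_\eps)$ has vanishing first derivative and non-negative second derivative at $\eps=0$. The lemma follows.
\end{proof}

We will apply the lemma to
\begin{equation}\label{Phi}
\Phi(z)=\frac1n\sum_{i=1}^n|\Pi z_i-y_i|^2+\gamma_1\cW(z),\qquad0<\gamma_1\le1 .
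\end{equation}
We have to check that the repulsion does not itself create traps.

\begin{lemma}\label{lem:earnshaw}
There exists $C_2$, depending only on $d$ and the inputs, such that if $\Phi(z)<\infty$, $|\nabla\Phi(z)|\le\sqrt{\gamma_1}$ and $\nabla^2\Phi(z)\ge-I$, then
\[
\frac1n\sum_{i=1}^n|\Pi z_i-y_i|^2\le C_2\gamma_1 .
\]
\end{lemma}

\begin{proof}
Below, $C$ depends only on $d$ and the inputs. From $\omega(v)=-2\log|v|+\log(1+|v|^2)$ and $d\ge2$ we get, with the operator norm,
\[
|\nabla\omega(v)|\le\frac2{|v|},\qquad\Bigl|\,\|\nabla^2\omega(v)\|-\frac2{|v|^2}\Bigr|\le2,\qquad\Delta\omega\le2d .
\]
The last inequality shows that the trace of $\nabla^2\Phi(z)$ is at most $C$. As all eigenvalues are at least $-1$, it follows that $\|\nabla^2\Phi(z)\|\le C$.

For $i\ne j$ the $(i,j)$ block of this matrix is $-\gamma_1\nabla^2\omega(z_i-z_j)$. Hence $\gamma_1|z_i-z_j|^{-2}\le C$. The $(i,i)$ block is
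\[
\frac2n\Pi^T\Pi+\gamma_1\sum_{j\ne i}\nabla^2\omega(z_i-z_j)+\gamma_1\sum_j\nabla^2\omega(z_i-x_j).
\]
The first two terms are now bounded by $C$. Since the inputs are distinct, so are all terms of the last sum, except possibly the one for an input nearest to $z_i$. That term is then bounded as well, and so $\gamma_1|z_i-x_j|^{-2}\le C$ for all $i,j$.

Consequently $\gamma_1|\nabla\cW(z)|\le C\sqrt{\gamma_1}$. The bound on $\nabla\Phi$ now gives $|\Pi z_i-y_i|\le C\sqrt{\gamma_1}$ for every $i$.
\end{proof}

We can now return to finite networks. Let $U_1,U_2,\dots$ enumerate the open balls in $\R^{d+1}$ with rational center and radius. We say that $\theta$ is \emph{$q$-rich} if each of $U_1,\dots,U_q$ contains one of the pairs $(w_j,b_j)$ of $\theta$.

\begin{lemma}\label{lem:finite}
Let $V_0\ge1$ and $\delta\in(0,1)$. There exist $\gamma_1,\gamma_2\in(0,\delta]$ and $q\in\mathbb N$ such that the following holds for all labels, all $\bar\theta$, and all $m,N\ge q$. If $\theta$ is $q$-rich and
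\[
V(\theta)\le V_0,\qquad\nabla V(\theta)=0,\qquad\nabla^2V(\theta)\ge0,
\]
then $\Risk(\theta)<\delta$.
\end{lemma}

\begin{proof}
Choose $\gamma_1\in(0,\delta]$ with $C_2\gamma_1<\delta$, and put $\varrho=\exp(-V_0/(2\gamma_1))$. If $V(\theta)\le V_0$, then $z(f_\theta)$ is $\varrho$-separated. With the constant $C_1$ belonging to this $\varrho$, choose $\gamma_2\in(0,\delta]$ such that $C_1\gamma_2\le\sqrt{\gamma_1}$.

Assume that for every $q$ there is a counterexample $\theta_q$, with its own labels, center $\bar\theta_q$, width $m_q\ge q$ and depth $N_q\ge q$. Let $f_q=f_{\theta_q}$, and let $S_q$ be the value of $\cS(f_q)$ at depth $N_q$. Then $S_q\le e^{V_0/\gamma_2}$. Each trajectory has length at most $\sqrt{S_q}$, so the trajectories stay in a fixed ball. The labels are bounded too, since $\Risk(\theta_q)\le V_0$. After passing to a subsequence, the labels converge, $S_q\to S_\infty$, and $f_q\to f$ weakly in $\cH$ and in $C^3_{\rm loc}$.

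By Lemma~\ref{lem:euler}, $f\in\cO$, the outputs $z(f)$ are $\varrho$-separated, and the risk of $f$ for the limiting labels is at least $\delta$. Moreover $\cS(f)\le S_\infty$, by the same lemma and the weak lower semicontinuity of the norm. Let $c=\gamma_2/(1+S_\infty)$. Then
\begin{equation}\label{cS}
c>0,\qquad c\,\cS(f)\le\gamma_2 .
\end{equation}
Let $\Phi$ be given by \eqref{Phi} with the limiting labels, and let $J=\Phi\circ z+c\,\cS$ at depth $\infty$.

We claim that $DJ(f)=0$ and $D^2J(f)\ge0$. By Lemma~\ref{lem:dense} it is enough to test with a finite sum $h=\sum_j\alpha_j\sigma(w^*_j\cdot x+b^*_j)$. By richness, $\theta_q$ has neurons whose inner weights converge to $(w_j^*,b_j^*)$. Let $e_q$ be the direction in parameter space which adds $\alpha_j$ to the outer weight of the corresponding neuron. Then
\[
f_{\theta_q+\eps e_q}=f_q+\eps h_q,\qquad h_q\to h\ \text{ in }\cH,\qquad|e_q|\le\sum_j|\alpha_j| .
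\]
We differentiate $V(\theta_q+\eps e_q)$ at $\eps=0$. Since $|\theta_q-\bar\theta_q|\le V_0^{1/2}m_q^{1/4}$, the first two derivatives of the weight decay term tend to zero. The logarithmic term has first derivative $\gamma_2(1+S_q)^{-1}D\cS(f_q)h_q$. By concavity, its second derivative is at most $\gamma_2(1+S_q)^{-1}D^2\cS(f_q)(h_q,h_q)$. We have $\langle f_q,h_q\rangle_\cH\to\langle f,h\rangle_\cH$ and $\|h_q\|_\cH\to\|h\|_\cH$, and the derivatives of $z$ and $\cK$ converge by Lemma~\ref{lem:euler}. In the limit we obtain $DJ(f)h=0$ and $D^2J(f)(h,h)\ge0$, as claimed.

By Lemma~\ref{lem:transfer} and \eqref{cS}, $|\nabla\Phi(z(f))|\le\sqrt{\gamma_1}$ and $\nabla^2\Phi(z(f))\ge-I$. By Lemma~\ref{lem:earnshaw} the risk of $f$ is at most $C_2\gamma_1<\delta$. This is a contradiction.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:saddle}}
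Assume that no such $h$ exists. Then the results of Section~\ref{sec:crit} apply. It is enough to prove that $\nu_0=0$. Indeed, then $r=0$ $\rho$-almost everywhere, and by convexity
\[
\cL(\Psi)\ge\cL(\varphi)+\int r\cdot(\Psi-\varphi)\,d\rho=\Risk(f)
\]
for every continuous $\Psi$. This contradicts $\Risk(f)>\Risk_*$.

\smallskip
\emph{The case $N=\infty$.} Take $k\in C_c^\infty$ equal to $f$ near $\Gamma$. Since $\varphi_t^*f=f$, we have $Ak=D\varphi\,f=f\circ\varphi$ near $\Gamma$. By Lemma~\ref{lem:identity}, $Ak=f$ and $D(Ak)=Df$ on $\Gamma$. Let $u\in C_c^\infty$ and $u_t=\varphi_t^*u$. Then $\partial_tu_t=Du_t\,f-Df\,u_t$, and Lemma~\ref{lem:bracket} gives
\[
\frac d{dt}\nu_t(u)=\nu_0(Du_t\,f-Df\,u_t)=0 .
\]
So $\nu_t$ does not depend on $t$, and $\nu_0=0$ by \eqref{critical}.

\smallskip
\emph{The case $N<\infty$.} Let $b$ be a smooth function with compact support, and let $a=\fint b\circ\varphi_t\,dt$. We first prove that
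\begin{equation}\label{grada}
\nabla a=0\quad\text{on }\Gamma .
\end{equation}
We have $N(a\circ\varphi_{1/N}-a)=b\circ\varphi_{1/N}\circ\varphi-b\circ\varphi_{1/N}$. By Lemma~\ref{lem:identity} this function and its gradient vanish on $\Gamma$. Iterating, the same is true of $a\circ\varphi_t-a$ for all $t\in\T$. Let $k\in C_c^\infty$ and $v=Ak$. By \eqref{A}, the fields $A(ak)$ and $av$ then agree on $\Gamma$ together with their first derivatives. We apply Lemma~\ref{lem:bracket} to the pairs $(au,k)$ and $(u,ak)$ and subtract. This gives
\[
\nu_0\bigl((\nabla a\cdot v)u+(\nabla a\cdot u)v\bigr)=0\quad\text{for all }u\in C_c^\infty ,
\]
that is, $(\nabla a\cdot v)p+(p\cdot v)\nabla a=0$ almost everywhere. Taking the scalar product with $v$ we see that $\nabla a\cdot v\neq0$ would force $p\cdot v=0$, and then $p=0$. Hence $\nabla a\cdot v=0$ almost everywhere, and by continuity on $Z$. Now choose $k=\nabla a$. On $\Gamma$ we have $\nabla a=(D\varphi_t)^T(\nabla a)\circ\varphi_t$, and therefore
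\[
0=\nabla a\cdot v=\fint|\nabla a|^2\circ\varphi_t\,dt\quad\text{on }Z .
\]
This proves \eqref{grada}.

Assume that $\nu_0\ne0$. Then there is $x\in Z$ with $p(x)\ne0$ at which \eqref{jet} holds. Its orbit $O$ is finite. Choose $b=\frac12\operatorname{dist}(\cdot,O)^2$ near $O$. At the points of $O$ the matrix $\nabla^2a=\fint(D\varphi_t)^TD\varphi_t\,dt$ is positive definite. Let $G$ be a smooth matrix field equal to $(\nabla^2a)^{-1}$ on $O$, and let $k=G\nabla a$. By \eqref{grada}, $k=0$ on $\Gamma$ and $Dk=I$ on $O$. Now \eqref{jet} reads $p(x)=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:valley}}
Admissibility is preserved under perturbations which are supported in a given ball and small in $C^1$. By Theorem~\ref{thm:saddle} there is a short segment from $f$ to an admissible field $g$, along which the risk is smaller than $\Risk(f)$ except at $f$. This is the first part of the path.

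Choose a continuous $\Psi$ with $\cL(\Psi)<\min\{\Risk(f),\Risk_*+\delta\}$, and let $\Psi_\tau=(1-\tau)\varphi^g+\tau\Psi$. By convexity, $\max_{\tau\in[0,1]}\cL(\Psi_\tau)<\Risk(f)$. We will follow these maps approximately. Let $X$ be the support of $\rho$ and $X_1$ its closed $1$-neighborhood. Let $B$ be an open ball containing $X_1$ and the $1$-neighborhoods of all sets $\Psi_\tau(X_1)$. Let $B'$ be a ball containing $B$ and the $1$-neighborhood of $\varphi^g(B)$. Since $L$ is bounded and uniformly continuous on bounded sets, there is $\eta\in(0,1)$ with the following property.
\begin{itemize}
\item[($*$)] If $\Xi:X\to B'$ is Borel, $\tau\in[0,1]$ and $\rho(|\Xi-\Psi_\tau|>\eta)\le\eta$, then $\cL(\Xi)<\Risk(f)$. If $\tau=1$, then also $\cL(\Xi)<\Risk_*+\delta$.
\end{itemize}
Cover $X$ by finitely many closed cubes $P_i$ from a grid, each meeting $X$, with centers $o_i$. We choose the grid so that the boundaries of the cubes are $\rho$-null, and so that the diameter of each cube, and the oscillation of each $\Psi_\tau$ on it, are at most $\eta/4$.

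We next arrange that no center is mapped to a center. If $\varphi^g(o_i)=o_j$, apply Theorem~\ref{thm:saddle} to the quadratic loss and the single sample $(o_i,y)$ with $y\ne o_j$. It gives arbitrarily small perturbations which move $\varphi^g(o_i)$. Treating the pairs $(i,j)$ one at a time, we join $g$ to a field $g'$ whose output map $\varphi$ satisfies $\varphi(o_i)\ne o_j$ for all $i,j$. The perturbations can be taken so small that all output maps on the way are within $\eta/4$ of $\varphi^g$ on $B$. By ($*$) the risk stays below $\Risk(f)$.

Choose $e_i$ within $\eta/4$ of $\Psi(o_i)$ such that, for each $\tau\in[0,1]$, the points
\[
c_i(\tau)=(1-\tau)\varphi(o_i)+\tau e_i
\]
are distinct and different from all centers. This is possible, since a failure forces some $e_i$ or $e_i-e_j$ to lie on a prescribed line, and $d\ge2$. Note that $|c_i(\tau)-\Psi_\tau(o_i)|\le\eta/4$. Let $\psi_\tau$ be the flow of the time dependent field $\sum_i\chi(x-c_i(\tau))\dot c_i(\tau)$, where $\chi$ is a cutoff with $\chi(0)=1$ and sufficiently small support. Then $\psi_\tau$ is the identity outside $B$ and near the centers, and $\psi_\tau(\varphi(o_i))=c_i(\tau)$.

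Finally, let $\chi_i\ge0$ be smooth and positive exactly in the interior of $P_i$, and let $\kappa_t$ be the flow of $-\sum_i\chi_i(x)(x-o_i)$. It preserves every cube and fixes all other points, so $\kappa_t^{\pm1}$ moves no point by more than $\eta/4$. If $x$ is interior to $P_i$, then $\kappa_t(x)\to o_i$ as $t\to\infty$. We can therefore fix $T$ so large that, for $x$ outside a set of $\rho$-measure at most $\eta$,
\begin{equation}\label{compress}
|\psi_\tau\circ\varphi\circ\psi_\tau^{-1}\circ\kappa_T(x)-c_i(\tau)|\le\eta/4\quad\text{whenever }x\in P_i,\ \tau\in[0,1].
\end{equation}

We complete the path by conjugating $g'$, first by $\kappa_t^{-1}$ for $t\in[0,T]$, and then by $\kappa_T^{-1}\circ\psi_\tau$ for $\tau\in[0,1]$. By \eqref{conj}, the output maps of the first stage are within $3\eta/4$ of $\Psi_0$ on $X$. Those of the second stage are within $\eta$ of $\Psi_\tau$ wherever \eqref{compress} holds. All of them map $X$ into $B\cup\varphi(B)\subset B'$. The theorem follows from ($*$). \qed

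\subsection{Proof of Theorem \ref{thm:training}}
We first bound $V(\theta_0)$. At initialization the outer weights are independent and centered, so $\E\|f_{\theta_0}-b^{(1)}\|_\cH^2=O(1/m)$. For the constant field $b^{(1)}$, at every depth, the outputs are $x_i+b^{(1)}$ and $\cK=n|b^{(1)}|^2$. Hence
\[
z_i(f_{\theta_0})-x_i-b^{(1)}\to0,\qquad\cS(f_{\theta_0})-\|b^{(1)}\|_\cH^2-n|b^{(1)}|^2\to0
\]
in probability as $m\to\infty$, uniformly in $N$. The points $x_i+b^{(1)}$ are distinct, and almost surely different from all $x_j$. Also $|\theta_0-\bar\theta|\le1$. Thus there is $V_0\ge1$ such that, for all large $m$, with probability at least $1-\delta/2$,
\[
V(\theta_0)\le V_0\quad\text{for all $N$, all $\gamma_1,\gamma_2\le1$ and all labels bounded by $Y$.}
\]
Let $\gamma_1,\gamma_2$ and $q$ be given by Lemma~\ref{lem:finite} for this $V_0$.

Next we prove that the whole sublevel set is $q$-rich. Let $U_i'$ be the ball concentric with $U_i$ and of half the radius. By the law of large numbers there is $c_0>0$ such that, for large $m$ and with probability at least $1-\delta/2$, each of $U_1',\dots,U_q'$ contains at least $c_0m$ of the initial pairs $(w_j,b_j)$. On this event, a parameter $\theta$ which is not $q$-rich satisfies $|\theta-\theta_0|^2\ge c_1m$, with $c_1>0$ independent of $m$. On the other hand, $V(\theta)\le V_0$ implies $|\theta-\theta_0|^2\le2V_0\sqrt m+2$. So we can choose $m_0\ge q$ such that, for $m\ge m_0$ and with probability at least $1-\delta$,
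\begin{equation}\label{good}
V(\theta_0)\le V_0,\quad\text{and every $\theta$ with $V(\theta)\le V_0$ is $q$-rich.}
\end{equation}

Now fix $m$, $N$ and the labels. Write $V=\tilde V+m^{-1/2}|\theta-\bar\theta|^2$, where $\tilde V$ does not depend on $\bar\theta$. The critical points of $V$ are the preimages of $\bar\theta$ under the smooth map $\theta\mapsto\theta+\frac12\sqrt m\,\nabla\tilde V(\theta)$, whose differential is $\frac12\sqrt m\,\nabla^2V$. By Sard's theorem, for Lebesgue almost every $\bar\theta$ all critical points are non-degenerate, hence isolated and at most countably many. Fix such a $\bar\theta$. The sublevel sets are compact, so every trajectory of the gradient flow is global and converges to a critical point. By the stable manifold theorem, the initial points attracted to a critical point with a negative Hessian eigenvalue form a Lebesgue null set.

The pair $(\theta_0,\bar\theta)$ has a density. By Fubini's theorem, almost surely on the event \eqref{good}, the flow therefore converges to a point $\theta_\infty$ with
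\[
V(\theta_\infty)\le V_0,\qquad\nabla V(\theta_\infty)=0,\qquad\nabla^2V(\theta_\infty)>0 .
\]
The last property makes the convergence exponential, and Lemma~\ref{lem:finite} gives $\Risk(\theta_\infty)<\delta$.

Finally, $\nabla V$ is Lipschitz on a neighborhood of the compact curve $\{\theta_t:t\le T\}$. By Gr\"onwall's lemma, for almost every path of the Wiener process, $\theta^\eps$ exists on $[0,T]$ for small $\eps$ and $\theta_T^\eps\to\theta_T$. Two applications of Fatou's lemma give \eqref{noisy}. \qed

\section{Examples}\label{sec:examples}

In this section $l=d$ and $L(z,y)=|z-y|^2$.

\subsection{Resonant critical points}
Let $d=2$, $2\le N\le\infty$ and $q\in\mathbb N$. Let $\rho$ be uniform on an annulus centered at the origin, and let $\vartheta$ be the polar angle of $x$. Let $f$ be the linear field for which $\varphi_t$ is the rotation by the angle $2\pi t/q$, and take the starlike labels $y=(1-\frac12\cos q\vartheta)\varphi(x)$. Then $p(x)=x\cos q\vartheta$, and
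\[
\nu_t(u)=\int\cos(q\vartheta-2\pi t)\,x\cdot u(x)\,d\rho(x).
\]
So \eqref{critical} holds, although $\Risk(f)>0=\Risk_*$. Since $\Lip f\le2\pi/q$, non-optimal critical points occur at arbitrarily small Lipschitz constants.

\subsection{The depth threshold}
Let $3\le N<\infty$, assume that $\E[y\mid x]$ is not constant, and let $f(x)=-N(x-\E y)$. Then $\Lip f=N$, the network outputs the best constant $\E y$, and $\Risk(f)>\Risk_*$. For $h\in C_c^\infty$ the output map of $f+\eps h$ has Lipschitz constant at most $(|\eps|\Lip h/N)^N$. On the support of $\rho$ it is therefore within $C|\eps|^N$ of a constant, and
\[
\Risk(f+\eps h)\ge\Risk(f)-C'|\eps|^N .
\]
Both alternatives of Theorem~\ref{thm:saddle} fail.

\subsection{The dimension}
If $d=1$, then $\varphi^f$ is increasing whenever $N>\Lip f$. A Neural ODE therefore cannot fit two labels which reverse the order of their inputs, and Theorems~\ref{thm:valley} and~\ref{thm:training} fail.

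\section{Concluding remarks}\label{sec:concl}

Theorem~\ref{thm:saddle} and the examples give a precise sense in which depth improves the landscape of the model in \cite{AN}. Weight sharing creates non-optimal critical points at every depth $N\ge2$, but once the depth exceeds the Lipschitz constant of the block, all of them are strict saddles. By Lemma~\ref{lem:dense} the descent direction can be taken to be a finite sum of neurons. A non-optimal admissible network thus ceases to be a local minimum when finitely many suitable neurons with zero outer weights are appended.

Each term in \eqref{penalty} has one task in the proof. The repulsion allows the outputs to be moved independently by conjugation. The logarithm confines the block, and since conjugation changes $\cS$ at a bounded relative rate, it exerts a force of order $\gamma_2$ on the outputs however large the block is. The last term keeps most inner weights near their initial values, so that the available neurons remain diverse. The map from the block to the outputs is never replaced by its linearization.

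Several questions remain open. Our $m_0$ comes from a compactness argument, and we have no bound on it or on the training time. The smoothness assumptions exclude ReLU. We do not know whether Theorem~\ref{thm:training} holds with ordinary weight decay alone, or for population risks.

\end{document}
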